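# Pointwise optimality of Bayesian wavelet estimators beyond the order of the wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian wavelet estimators are known to be pointwise minimax, up to a log-factor, over a Besov ball $B^s_{p,q}(M)$ when the wavelet is more regular than the unknown function. We study how far this restriction can be relaxed in the white noise model. Let $\nu=s-1/p$ and let the wavelet have exactly $N$ vanishing moments. If $\nu>N$, term-by-term shrinkage that is not tuned to the point of estimation misses the minimax rate at almost every point. The restriction disappears when the variances of independent Gaussian coefficients may depend on the point and on the sample size. For every continuous compactly supported orthonormal wavelet and every $\nu>0$, the posterior mean can then be made minimax up to a log-factor at almost every point, and rate minimax at each point of a set of Hausdorff dimension one. The Haar wavelet behaves differently. For $\nu>2$ no shrinkage rule is rate minimax at any point. For $1<\nu<2$ we find the exact order of the best shrinkage risk at every point: it is the minimax rate if and only if the binary expansion of the point has bounded runs.

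**Keywords** Bayes model · Besov spaces · Binary expansion · Minimax rates · Point estimation · Posterior mean · Saturation · Vanishing moments · Wavelets

## 1 Introduction

Suppose that we observe

$$dY(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],\tag{1}$$

where $W$ is a Wiener process and $f$ is a periodic function in a Besov ball $\mathcal B=B^s_{p,q}(M)$ with $1\le p,q\le\infty$ and $\nu=s-1/p>0$. The minimax mean squared error for estimating $f(t)$ at a given point is of order

$$r_n=n^{-2\nu/(2\nu+1)}\tag{2}$$

(Cai, 2003). Abramovich, Angelini and De Canditiis (2007) showed that the posterior mean, posterior median and Bayes Factor estimators attain this rate up to a log-factor under the wavelet prior of Abramovich et al. (1998). Bochkina and Sapatinas (2006, 2009) treated the Bayes Factor rule for other priors and errors, and Ročková and Rousseau (2021) studied spatial adaptation. To our knowledge, all such results require the order of the wavelet to be at least the smoothness being exploited. The theorem of Abramovich et al. (2007) assumes a wavelet of regularity $r>s$.

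For the integrated risk a restriction of this kind cannot be avoided. With $N$ vanishing moments, the coefficients of a typical infinitely smooth function are of order $2^{-j(N+1/2)}$. By Parseval's identity their errors add, so term-by-term estimators saturate at the rate $n^{-2N/(2N+1)}$. At a single point, however, errors from different levels may cancel. The proof of Abramovich et al. (2007) discards this possibility in its first step, an application of Minkowski's inequality.

The cancellation can be useful. Take the Haar basis and $t=1/3$. Keep the empirical coefficients below some level, multiply those on that level by $2/3$, and drop the rest. The resulting estimator is unbiased for locally linear functions. It attains the rate $n^{-4/5}$ for functions with a bounded second derivative, whereas the saturation rate is $n^{-2/3}$.

In this paper we determine how much can be gained in this way. The difficulty is that the Bayesian rules only shrink: they multiply each coefficient by a factor in $[0,1]$. We show that for continuous wavelets this constraint imposes no limit on the smoothness at almost every point, provided the prior may depend on the point and on $n$. For the Haar wavelet it imposes the limit $\nu=2$ at every point.

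Cancelling bias across scales is an old idea, which underlies Richardson extrapolation and the generalized jackknife (Schucany and Sommers, 1977). The closest work on wavelets that we know is Sweldens and Piessens (1994), who expanded the pointwise error of wavelet projections and extrapolated across levels. The weights in these methods are not confined to $[0,1]$. Saturation can also be relieved by averaging over shifted bases or partitions (Coifman and Donoho, 1995; Arlot and Genuer, 2014; Randrianarisoa, 2022). Here the basis is fixed and the coefficients are a priori independent.

Section 2 describes the priors and the estimators. Section 3 gives the rates that can be attained at a given point. Section 4 shows that saturation returns if the prior ignores the point or, for Gaussian priors on Haar coefficients, the sample size. All proofs are in the Appendix.

## 2 The model

### 2.1 The prior

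Let $\varphi$ be a real scaling function with orthonormal translates and integral one, supported in $[0,L]$, and let $\psi$ be its wavelet:

$$\varphi(x)=\sum_{k=0}^Lh_k\varphi(2x-k),\qquad \psi(x)=\sum_{k=0}^L(-1)^kh_{L-k}\varphi(2x-k),\qquad h_0h_L\ne0.\tag{3}$$

We assume throughout that either $\varphi$ is continuous (a *continuous wavelet*) or $\varphi=1_{[0,1)}$ (the *Haar wavelet*). The *order* $N\ge1$ is the least $d$ with $\int x^d\psi(x)\,dx\neq0$. The periodized basis is $\{\psi_{jk}\}$, $j\ge-1$, with $\psi_{-1,0}=1$, and $w_{jk}=\int_0^1f\psi_{jk}$.

Since $\psi$ may be less smooth than $f$, the ball $\mathcal B$ is defined by moduli of smoothness and not by wavelet coefficients. It is convex, symmetric and translation invariant. We use two further standard facts (Triebel, 1983; DeVore and Lorentz, 1993).

**(B1)** $\mathcal B$ is bounded in the Hölder–Zygmund space of order $\nu$. In particular, on any interval $I$ with $|I|\le1$, each $f\in\mathcal B$ is within $C|I|^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.

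**(B2)** If $g\in C^\infty$ has compact support, there is $c>0$ such that the periodization of $c\,h^\nu g((\cdot-z)/h)$ belongs to $\mathcal B$ for all $z$ and all $0<h\le1$.

By (B1), the series $f(t)=\sum w_{jk}\psi_{jk}(t)$ converges absolutely, and uniformly in $f\in\mathcal B$ and $t\in[0,1)$.

Under the prior the coefficients are independent, with

$$w_{jk}\sim\pi_{jk}N(0,\tau_{jk}^2)+(1-\pi_{jk})\delta(0),\qquad 0\le\tau_{jk}<\infty.\tag{4}$$

Abramovich et al. (2007) take $\tau_{jk}^2=c_12^{-\alpha j}$ and $\pi_{jk}=\min(1,c_22^{-\beta j})$. We leave the hyperparameters free. The prior is called *Gaussian* if all $\pi_{jk}=1$, and *level-dependent* if its hyperparameters do not depend on $k$.

### 2.2 Bayesian wavelet estimators

Put $Y_{jk}=\int\psi_{jk}\,dY$. A *shrinkage estimator* has the form

$$\hat f(t)=\sum_{j,k}\delta_{jk}(Y_{jk})\psi_{jk}(t),\qquad \delta_{jk}\text{ odd},\qquad 0\le\delta_{jk}(y)\le y\ \text{ for }y\ge0.\tag{5}$$

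The series is summed in mean square, and the risk is taken to be infinite if it diverges. The posterior mean, posterior median and Bayes Factor estimators are of this form for all hyperparameters in (4). So are hard and soft thresholding with any nonrandom thresholds.

Under a Gaussian prior the posterior mean and median coincide. They are given by $\delta_{jk}(y)=b_{jk}y$ with $b_{jk}=\tau_{jk}^2/(\tau_{jk}^2+1/n)$. The risk of such a linear rule at $t$ is $\Delta_t(b,f)^2+V_t(b)$, where

$$\Delta_t(b,f)=\sum_{j,k}(1-b_{jk})w_{jk}\psi_{jk}(t),\qquad V_t(b)=\frac1n\sum_{j,k}b_{jk}^2\psi_{jk}(t)^2.\tag{6}$$

## 3 Main results

Let

$$R_n(\hat f,t)=\sup_{f\in\mathcal B}E(\hat f(t)-f(t))^2.$$

Write $R_n^S(t)$ for its infimum over all shrinkage estimators, and $R_n^G(t)$ for its infimum over posterior means under Gaussian priors. In both cases the choice may depend on $n$, $t$ and $\mathcal B$. By (2), both quantities are at least $c\,r_n$.

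**Theorem 1** *For all $n$ and $t$, $\;R_n^S(t)\le R_n^G(t)\le2R_n^S(t)$.*

Thus the atom at zero, the shape of the shrinkage function and the choice of Bayesian rule can together gain at most a factor of two. This is an analogue, within the class (5), of the near-minimaxity of affine estimators of linear functionals (Donoho and Liu, 1991).

The attainable rate depends on the binary digits of the point. Write $t=\sum_{j\ge0}\xi_j2^{-j-1}$, using the terminating expansion for dyadic rationals, and put

$$J_n=\Big\lfloor\frac{\log_2n}{2\nu+1}\Big\rfloor .$$

For a finite binary word $\omega$, let $T_n(t,\omega)$ be the least $m\ge0$ such that the sequence $\xi_{J_n+m},\xi_{J_n+m+1},\dots$ begins with $\omega$.

**Theorem 2** *Assume one of the following:*

*(a) the wavelet is continuous and $\nu>0$ is arbitrary;*

*(b) the wavelet is continuous or Haar, and $\nu<2N$.*

*Then there are a word $\omega$ and constants $C$, $n_0$, depending only on $\psi$ and $\mathcal B$, with the following property. For every $n\ge n_0$ and every $t$ with $T_n(t,\omega)<\infty$, there is a Gaussian prior whose posterior mean satisfies*

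$$R_n(\hat f,t)\le C\,2^{T_n(t,\omega)}\,r_n.\tag{7}$$

*The posterior variance of $f(t)$ obeys the same bound. In case (b) the prior can be taken level-dependent.*

**Corollary 1** *Under the conditions of Theorem 2, there is $\kappa<\infty$ such that $R_n^G(t)=\mathcal O(r_n\log^\kappa n)$ for almost every $t$. The set of points at which $R_n^G(t)\asymp r_n$ has Hausdorff dimension one. In case (b) both statements hold with level-dependent priors.*

For example, the four-tap Daubechies wavelet has $N=2$ and is not continuously differentiable. Yet at almost every point it yields Bayesian estimators that are minimax, up to a log-factor, over any prescribed Besov ball, however smooth. Part (b) shows that for every wavelet, level-dependent variances alone reach every $\nu<2N$.

The reason for part (a) is that a continuous wavelet changes sign infinitely often near one end of its support. This supplies biases of both signs for every polynomial degree that the wavelet fails to reproduce. The Haar wavelet changes sign only once, and for it we obtain matching lower bounds.

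A *run* is a maximal block of equal digits of $t$. Let $J_n^-\le J_n\le J_n^+\le\infty$ be the first and last positions of the run containing $\xi_{J_n}$.

**Theorem 3** *Consider the Haar wavelet.*

*(a) If $1<\nu<2$, then, uniformly in $t$ and $n$,*

$$R_n^S(t)\asymp r_n\,\min\Big\{2^{\frac23(\nu-1)(J_n-J_n^-)},\ 2^{J_n^+-J_n}\Big\}.\tag{8}$$

*(b) If $\nu>2$, then $R_n^S(t)\ge c\,n^{-4/5}$ for all $t$ and $n$. This order is attained if the runs of $t$ have bounded length.*

**Corollary 2** *For the Haar wavelet and $1<\nu<2$, we have $R_n^S(t)\asymp r_n$ if and only if the runs of $t$ have bounded length. At dyadic rationals $R_n^S(t)\asymp n^{-2/3}$. For almost every $t$,*

$$\limsup_{n\to\infty}\frac{\log\big(R_n^S(t)/r_n\big)}{\log\log n}=\frac{2(\nu-1)}{2\nu+1}.$$

Hence neither the limit $2N$ in Theorem 2(b) nor the log-factor in Corollary 1 can be removed in general. The lower bounds apply to all three Bayesian estimators with arbitrary hyperparameters.

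## 4 Saturation

For $\nu<N$ no tuning to the point or to $n$ is needed. In that case (B1) gives $|w_{jk}|\le C2^{-j(\nu+1/2)}$, and substitution in (6) shows that the Gaussian prior with $\tau_{jk}^2=2^{-j(2\nu+1)}$ attains the rate $r_n$ at every point. Beyond $N$, dependence on the point is essential.

**Theorem 4** *Let $\hat f_n$ be shrinkage estimators whose rules $\delta_{jk}$ may depend on $n$ but not on $t$. Then, for every ball $\mathcal B$ and almost every $t$,*

$$\limsup_{n\to\infty}\,n^{2N/(2N+1)}R_n(\hat f_n,t)>0.$$

In particular, the estimators of Abramovich et al. (2007) lose a power of $n$ at almost every point when $\nu>N$, whatever their hyperparameters.

For Gaussian priors on Haar coefficients, dependence on $n$ is also essential, even at a point such as $1/3$.

**Theorem 5** *Consider the Haar wavelet, any ball $\mathcal B$ and any $t$. Let $\hat f_n$ be the posterior mean under a Gaussian prior that may depend on $t$ but not on $n$. Then $R_n(\hat f_n,t)$ is not $\mathcal O(n^{-2\rho})$ for any $\rho>1/3$.*

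Table 1 collects these results.

**Table 1** Supremum of the values of $\nu$ for which the rate $r_n$ can be attained, up to a log-factor, at almost every point

| Procedure | May depend on | Haar | Continuous wavelet |
|---|---|---|---|
| Any shrinkage estimator | $n$ | $1$ | $N$ |
| Gaussian prior | $t$ | $1$ | at least $N$ |
| Level-dependent Gaussian prior | $n$ and $t$ | $2$ | at least $2N$ |
| Gaussian prior, or any shrinkage estimator | $n$ and $t$ | $2$ | $\infty$ |

We do not know the exact values of the two entries marked "at least", nor the best exponent $\kappa$ for continuous wavelets. The constants produced by the proof of Theorem 2 are large. That theorem describes what independent wavelet priors can achieve, and is not meant as a practical method.

## Appendix: Proofs

The letters $c$ and $C$ stand for positive constants whose values may change from line to line. We abbreviate $(j,k)$ to $i$ when convenient.

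### A.1 Proof of Theorem 1

The following lemma uses the information inequality to trade bias against variance, as in Low (1995).

**Lemma 1** *Given shrinkage rules $\delta_i$ and $f\in\mathcal B$, there are $b_i\in[0,1]$ such that, for every $t$,*

$$R_n(\hat f,t)\ge\max\{\Delta_t(b,f)^2,\ V_t(b)\}.$$

*Proof.* Let $m_i(w)$ and $v_i(w)$ be the mean and variance of $\delta_i(Y)$ for $Y\sim N(w,1/n)$. An odd function that is nonnegative on $(0,\infty)$ has nonnegative expectation when $w\ge0$. Applying this to $\delta_i(y)$ and to $y-\delta_i(y)$ gives $0\le m_i(w)\le w$ for $w\ge0$. Also, $m_i$ is odd.

Put $b_i=m_i(w_i)/w_i\in[0,1]$, with $b_i=0$ if $w_i=0$. The bias of $\hat f(t)$ at $f$ is then $-\Delta_t(b,f)$.

Since $m_i'(w)=n\,\mathrm{Cov}(\delta_i(Y),Y)$, we have $m_i'(w)^2\le n\,v_i(w)$. If $w_i\ne0$, then $b_i=\int_0^1m_i'(aw_i)\,da$. Hence, in all cases, $b_i^2/n\le\int_0^1v_i(aw_i)\,da$. By independence of the $Y_i$,

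$$V_t(b)\le\int_0^1\mathrm{Var}_{af}\big(\hat f(t)\big)\,da\le R_n(\hat f,t),$$

because $af\in\mathcal B$. ∎

The first inequality of the theorem is immediate. For the second, fix a shrinkage estimator with $R=R_n(\hat f,t)<\infty$. The set

$$\mathcal K=\{b:\ 0\le b_i\le1,\ V_t(b)\le R\}$$

is convex and compact in the product topology. The function $\Delta_t(b,f)$ is affine and continuous in $b$, and linear in $f$. By the minimax theorem (Fan, 1953) and Lemma 1,

$$\min_{b\in\mathcal K}\sup_{f\in\mathcal B}\Delta_t(b,f)=\sup_{f\in\mathcal B}\min_{b\in\mathcal K}\Delta_t(b,f)\le\sqrt R.$$

As $\mathcal B$ is symmetric, the minimizing $b$ has maximal risk at most $2R$.

The weights $(1-1/m)b_{jk}1\{j\le m\}$ come from a Gaussian prior. They have no larger variance than $b$, and their bias converges to that of $b$, uniformly on $\mathcal B$, as $m\to\infty$. Therefore $R_n^G(t)\le2R$. ∎

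### A.2 Proofs of Theorem 2 and Corollary 1

On the real line define, for $d\ge1$,

$$g_d(u)=\psi(u)\int\psi(y)(y-u)^d\,dy,\qquad\bar g_d(u)=\sum_{k\in\mathbb Z}g_d(u-k).$$

Say that a function *oscillates* if, for some $c>0$, it is at least $c$ on one interval and at most $-c$ on another.

**Lemma 2** *(a) For a continuous wavelet, $g_d\equiv0$ if $d<N$, and $g_d$ oscillates for every $d\ge N$.*

*(b) For $1\le d<2N$, the function $\bar g_d$ either vanishes identically or oscillates.*

*Proof.* (a) The integral in the definition of $g_d$ is zero for $d<N$. For $d\ge N$ it is a polynomial in $u$ of exact degree $d-N$. It therefore has a fixed sign on $(0,\eta)$ and on $(L-\eta,L)$ for small $\eta$. So it suffices to show that $\psi$ takes both signs in $(0,\eta)$ for all $\eta>0$, or in $(L-\eta,L)$ for all $\eta>0$.

Continuity excludes $L=1$, so orthogonality of the translates gives

$$\int_0^1\varphi(x)\varphi(x+L-1)\,dx=0.\tag{9}$$

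We use the theorem of Lemarié and Malgouyres (1991) that the support of a compactly supported orthonormal scaling function is an interval. Thus $\varphi$ does not vanish identically on any subinterval of $[0,L]$. Each factor in (9) is then nonzero on a dense open subset of $(0,1)$, so their product is not identically zero. By (9) the product takes both signs, and hence so does one of the factors.

For $0\le x\le1$, equations (3) give

$$\varphi(x/2)=h_0\varphi(x),\qquad\psi(x/2)=h_L\varphi(x),$$

$$\varphi(L-x/2)=h_L\varphi(L-x),\qquad\psi(L-x/2)=(-1)^Lh_0\varphi(L-x).$$

If $\varphi$ takes both signs on $(0,1)$, iterating the first pair shows that $\psi$ does so on every $(0,2^{-m})$. If $\varphi$ takes both signs on $(L-1,L)$, the second pair gives the same conclusion near $L$.

(b) We have

$$\int_0^1\bar g_d=\iint\psi(u)\psi(y)(y-u)^d\,du\,dy.$$

For $d<2N$, every term of the binomial expansion contains a moment of $\psi$ of order less than $N$. So the integral is zero, which proves the claim for continuous wavelets. For the Haar wavelet, $\bar g_1=-\psi/4$ on $[0,1)$. ∎

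**Lemma 3** *Suppose that each of $g_1,\dots,g_D$ vanishes identically or oscillates. Then there are a word $\omega$ and an integer $H$ with the following property. Whenever the digits of the fractional part of $x$ begin with $\omega$, there are $\epsilon_{jk}\in[0,1]$ such that the kernel*

$$K(y)=2^H\sum_k\varphi(2^Hx-k)\varphi(2^Hy-k)-\sum_{j=0}^{H-1}\sum_k\epsilon_{jk}2^j\psi(2^jx-k)\psi(2^jy-k)$$

*satisfies $\int KP=P(x)$ for all polynomials $P$ of degree at most $D$. If the hypothesis holds for $\bar g_1,\dots,\bar g_D$ instead, the $\epsilon_{jk}$ can be taken independent of $k$.*

*Proof.* We always have $\int K=1$. Let

$$\mu_d(x)=\sum_k\varphi(x-k)\int\varphi(y-k)(y-x)^d\,dy,$$

which is bounded and periodic. By a change of variables, the remaining requirements are

$$\sum_{j=0}^{H-1}\sum_k\epsilon_{jk}2^{-jd}g_d(2^jx-k)=2^{-Hd}\mu_d(2^Hx),\qquad1\le d\le D.\tag{10}$$

Write $G_d=g_d$ in the first case of the lemma and $G_d=\bar g_d$ in the second. The decomposition of one resolution level gives $\mu_d(x)+\bar g_d(x)=2^{-d}\mu_d(2x)$. Taking suprema shows that $G_d\equiv0$ implies $\mu_d\equiv0$, and then (10) holds for that $d$. Let $\mathcal D$ be the set of the other degrees, which we may assume nonempty.

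For $d\in\mathcal D$ choose half-open dyadic intervals $U_d^\pm$, all of the same length $2^{-\ell}\le1$, on which $\pm G_d\ge c$. For an integer $\Lambda\ge2\ell$ to be fixed below, put

$$j_d^+=\Lambda(D-d),\qquad j_d^-=\Lambda(D-d)+\ell.$$

The conditions $2^{j_d^\pm}x\in U_d^\pm\pmod1$ prescribe disjoint blocks of digits of $x$. So they all hold when these digits begin with a suitable word $\omega$. For such $x$, choose integers $k_d^\pm$ with $u_d^\pm=2^{j_d^\pm}x-k_d^\pm\in U_d^\pm$.

We use only the weights with indices $(j_d^\pm,k_d^\pm)$ or, in the second case, one common weight on each level $j_d^\pm$. The left side of (10) is then a combination, with these weights, of the vectors

$$v_d^\pm=\big(2^{-j_d^\pm e}\,G_e(u_d^\pm)\big)_{e\in\mathcal D}.$$

Multiply coordinate $e$ by $2^{\Lambda(De-e^2/2)}$, and multiply the vector $v_d^\pm$ by $2^{-\Lambda d^2/2}\le1$. The resulting vectors $\tilde v_d^+$ and $\tilde v_d^-$ have coordinates

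$$2^{-\Lambda(d-e)^2/2}G_e(u_d^+)\qquad\text{and}\qquad2^{-\ell e}\,2^{-\Lambda(d-e)^2/2}G_e(u_d^-).$$

Coordinate $d$ of $\tilde v_d^\pm$ has sign $\pm$ and modulus at least $c_1=c\,2^{-\ell D}$. The other coordinates have modulus at most $C2^{-\Lambda/2}$. Fix $\Lambda$ so large that $C2^{-\Lambda/2}\le c_1/(2D)$.

If $\|\theta\|_1=1$, then $|\theta_d|\ge1/D$ for some $d$, so one of $\langle\theta,\tilde v_d^\pm\rangle$ is at least $c_1/(2D)$. By the separation theorem, the convex hull of the $\tilde v_d^\pm$ contains the cube $\{\|z\|_\infty\le c_1/(2D)\}$.

The right side of (10), with the same scaling of coordinates, tends to zero uniformly in $x$ as $H\to\infty$. Fix $H>\Lambda D$ so that it always lies in the cube, and write it as a convex combination of the $\tilde v_d^\pm$. The convex weights, multiplied by $2^{-\Lambda d^2/2}$, belong to $[0,1]$ and solve (10). ∎

*Proof of Theorem 2.* By Lemma 2, Lemma 3 applies with $D=\lfloor\nu\rfloor$. In case (b) its level-dependent version applies.

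Put $j_0=J_n+T_n(t,\omega)$ and $x=2^{j_0}t$. Choose $n_0$ so that $2^{J_n}>2L$ for $n\ge n_0$. Define weights by

- $b_{jk}=1$ for $j<j_0$;
- $b_{j_0+j,k}=1-\epsilon_{jk}$ for $0\le j<H$;
- $b_{jk}=0$ for $j\ge j_0+H$.

On the middle levels, the translates that do not vanish at $t$ are distinct after periodization, so there is no ambiguity in the indices that matter.

The mean of the estimator at $t$ is $\int K(y)f(2^{-j_0}y)\,dy$. The kernel $K$ is supported in $[x-L,x+L]$, satisfies $\int|K|\le C$, and reproduces polynomials of degree $D$ at $x$. By (B1), the squared bias is at most $C2^{-2j_0\nu}\le Cr_n$. Moreover,

$$V_t(b)\le\frac1n\sum_ib_i\psi_i(t)^2\le\frac{C2^{j_0}}n\le C\,2^{T_n(t,\omega)}r_n.$$

Finally, multiply all weights by $1-1/n$. They now come from a Gaussian prior, and the bias changes by $\mathcal O(1/n)$. The posterior variance of $f(t)$ is $1-1/n$ times the second expression in the last display. ∎

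*Proof of Corollary 1.* Let $l$ be the length of $\omega$; we may assume $l\ge1$. For uniformly distributed $t$, the probability that $\omega$ fills none of $m$ given disjoint blocks of length $l$ is $(1-2^{-l})^m$. By the Borel–Cantelli lemma, applied over the values of $J_n$, almost every $t$ satisfies $T_n(t,\omega)\le C\log J_n$ for large $n$. Here $C$ does not depend on $t$. Together with (7), this gives the first claim.

For $m>l$, consider the points in whose expansion $\omega$ starts at each of the positions $0,m,2m,\dots$. They have $T_n\le m$ and, up to a countable set, form a self-similar set of dimension $1-l/m$. Let $m\to\infty$. ∎

### A.3 Proofs of Theorem 3 and Corollary 2

Let $I_j$ be the half-open dyadic interval of length $2^{-j}$ containing $t$, and let $A_jf$ be the average of $f$ over $I_j$. Put $c_{-1}=A_0f$ and $c_j=A_{j+1}f-A_jf$ for $j\ge0$. Only one Haar function on each level is nonzero at $t$, so (6) becomes

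$$\Delta_t=\sum_{j\ge-1}(1-b_j)c_j,\qquad V_t=\frac1n\Big(b_{-1}^2+\sum_{j\ge0}2^jb_j^2\Big).\tag{11}$$

Write $s_j=2\xi_j-1$, $J=J_n$, $J^\pm=J_n^\pm$ and $\theta=\frac23(\nu-1)$. Note that $2^{-2J\nu}\asymp2^J/n\asymp r_n$.

*Upper bound in (a).* By Taylor's formula, uniformly on $\mathcal B$,

$$c_j=f'(t)s_j2^{-j-2}+\mathcal O(2^{-j\nu}).$$

Suppose that $s_l\ne s_{l+1}$, and let $m\ge l+2$. Set $b_j=0$ for $j\ge m$. The sum $\sum_{j\ge m}s_j2^{-j}$ has modulus at most $2^{1-m}$. It can therefore be cancelled exactly by whichever of the levels $l$, $l+1$ has the opposite sign, with $1-b_j\le2^{l+2-m}\le1$ on that level. Set all other $b_j=1$. The terms containing $f'(t)$ cancel, and we obtain

$$R_n^S(t)\le C\big(2^{-2m-2l(\nu-1)}+2^m/n\big).\tag{12}$$

This bound also holds for $l=-1$ without any cancellation, because $|f'(t)|\le C$.

If $J^+<\infty$, the choice $l=J^+$, $m=J^++2$ gives $Cr_n2^{J^+-J}$. The choice $l=J^--1$, $m=J+1+\lceil\theta(J-J^-)\rceil$ gives $Cr_n2^{\theta(J-J^-)}$.

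*Lower bound in (a).* If $J^+<J+2$, the claim follows from (2). Assume that $J^+\ge J+2$ and that the run consists of zeros; a run of ones is treated by reflection.

Put $a=J^-$ and let $z$ be the left end of $I_a$. Choose $g\in C^\infty$, supported in $[-1/4,3/4]$, such that

$$g(y)=1-y\ \text{ on }[0,1/2],\qquad\int_{-1/4}^0g=\int_0^{3/4}g=0.$$

By (B2), the periodization $f$ of $c\,2^{-a\nu}g(2^a(\cdot-z))$ lies in $\mathcal B$. It has mean zero on every dyadic interval of length $2^{-a}$, and it is linear on $I_{a+1}$. With $\gamma=c\,2^{-a(\nu-1)}/4$, it follows that

$$c_j=0\quad(j<a),\qquad c_a=3\gamma2^{-a},\qquad c_j=-s_j\gamma2^{-j}\quad(j>a).$$

Thus $c_j\ge\gamma2^{-j}$ throughout the run.

Given any shrinkage estimator, let $b$ be the weights that Lemma 1 provides for this $f$. Take

$$m=J+\min\{\lfloor\theta(J-a)\rfloor,\ J^+-J-2\}.$$

If $b_m\ge1/2$, then $V_t\ge2^m/(4n)\ge c\,r_n2^{m-J}$. Otherwise (11) gives

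$$\Delta_t\ge\gamma\big(2^{-m-1}-2^{-J^+}\big)\ge\gamma2^{-m-2},$$

and therefore

$$\Delta_t^2\ge c\,2^{-2J\nu}\,2^{3\theta(J-a)-2(m-J)}\ge c\,r_n2^{m-J}.$$

This proves (8).

*Part (b).* Choose a smooth periodic $f\in\mathcal B$ with mean zero and $f(y)=c\,(1-(y-t)^2)$ on $I_1$. The constant $c>0$ can be taken independent of $t$. Then $c_{-1}=0$ and $c_0>0$. Let $x_j$ be the fractional part of $2^jt$. Direct integration gives

$$c_j=\frac c2\,4^{-j}\,\Big|x_j-\frac12\Big|\ge0,\qquad j\ge1.$$

So no cancellation can occur in (11).

If $|x_j-1/2|<1/6$, then $|x_{j+1}-1/2|>1/6$. Hence there is $m\ge1$ with $2^m\asymp n^{1/5}$ and $c_m\ge c\,4^{-m}$. For the weights of Lemma 1, either $b_m\ge1/2$ and $V_t\ge2^m/(4n)$, or $\Delta_t\ge c_m/2$. In both cases the maximal risk is at least $c\,n^{-4/5}$.

For the upper bound, second derivatives are uniformly bounded on $\mathcal B$, so (12) holds with $2$ in place of $\nu$. If the runs are bounded, we can take $2^l\asymp n^{1/5}$ and $m=l+2$. ∎

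*Proof of Corollary 2.* As $J$ moves through a run of finite length $\ell$,

$$\max_J\min\{\theta(J-J^-),\,J^+-J\}=\frac{\theta}{1+\theta}\,\ell+\mathcal O(1),\qquad\frac\theta{1+\theta}=\frac{2(\nu-1)}{2\nu+1}.$$

An infinite run occurs only at dyadic rationals. There $J^-$ is eventually constant and $J^+=\infty$, so (8) is of order $r_n2^{\theta J}\asymp n^{-2/3}$. Since $J_n$ takes every nonnegative integer value, the first two claims follow.

By the Borel–Cantelli lemmas, for almost every $t$ the length $\ell_j$ of the run containing $\xi_j$ satisfies $\limsup_j\ell_j/\log_2j=1$. As $J_n\asymp\log n$, this gives the last claim. ∎

### A.4 Proof of Theorem 4

Take $f(y)=c\sin2\pi y\in\mathcal B$, and a closed interval $I\subset(0,1)$ on which $f^{(N)}\ne0$. Countably many such intervals cover almost all of $[0,1]$, so it suffices to consider $t\in I$. By Taylor's formula, $|w_{jk}|\le C2^{-j(N+1/2)}$ for all $j,k$. The reverse inequality holds, with another constant, when $j$ is large and $\psi_{jk}$ is supported in $I$.

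Let $n=2^{j(2N+1)}$. The weights $b$ of Lemma 1 do not depend on $t$. For a small $\eta>0$ put

$$E_j=\{t:\ \max(\Delta_t(b,f)^2,V_t(b))\ge\eta^22^{-2jN}\}.$$

We claim that $E_j$ has measure at least $\eta2^{-j}$ in the support of each $\psi_{jk}$ supported in $I$, for a suitable $\eta$ and all large $j$.

If $b_{jk}\ge1/2$, the claim follows from $V_t\ge\frac14\,2^{-2jN}\psi(2^jt-k)^2$.

If $b_{jk}<1/2$, put $h(u)=2^{jN}\Delta_{2^{-j}(u+k)}(b,f)$ for $u\in[0,L)$. Then

$$\Big|\int h\psi\Big|=2^{j(N+1/2)}(1-b_{jk})|w_{jk}|\ge c.\tag{13}$$

Write $h=h^{(0)}+h^{(1)}$, where $h^{(0)}$ collects the levels below $j$. The bound on the coefficients gives $|h^{(1)}|\le C$. The function $h^{(0)}$ lies in the finite-dimensional space spanned by the restrictions to $[0,L)$ of the integer translates of $\varphi$. The $L^1$ and $L^\infty$ norms are equivalent on this space. Hence there is a fixed $\eta_0>0$ such that $|h^{(0)}|\ge\eta_0\|h^{(0)}\|_\infty$ on a set of measure at least $\eta_0$.

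Suppose that $\{|h|\ge\eta\}$ has measure less than $\eta\le\min(\eta_0,1)$. Then $|h|<1$ at some point of the set just described, so $\|h^{(0)}\|_\infty\le(C+1)/\eta_0$. Thus $h$ is bounded by a fixed constant, and $|\int h\psi|\le C\eta$. For small $\eta$ this contradicts (13), and the claim follows.

Consequently, for a fixed $c>0$, every subinterval $I'$ of $I$ satisfies $|E_j\cap I'|\ge c|I'|$ for all large $j$. The set $\limsup_jE_j$ satisfies the same bound. By Lebesgue's density theorem, it has full measure in $I$. Since $2^{-2jN}=n^{-2N/(2N+1)}$, Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 5

The bias is a meromorphic function of $n$. We use the classical idea that a very slowly growing function has nearly constant modulus on most circles (cf. Hayman, 1960), and prove the version needed.

Suppose that $R_n(\hat f_n,t)=\mathcal O(n^{-2\rho})$, where without loss of generality $1/3<\rho<1/2$. Let $\lambda_j\in(0,\infty]$ be the prior precision of the coefficient on level $j\ge0$ that contributes at $t$. Then $b_j=n/(n+\lambda_j)$. The variance in (11), evaluated at $n=\lceil r\rceil$, shows that for large $r$,

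$$\lambda_j\le r\quad\Longrightarrow\quad2^j\le Cr^{1-2\rho}.\tag{14}$$

In particular, $\lambda_j$ grows at least geometrically.

Infinitely many $\lambda_j$ are finite. Otherwise, take $f\in\mathcal B$ with $f(t)\neq0$ and with mean zero on all dyadic intervals of a sufficiently fine level. The estimator would have mean zero for every $n$, and its risk would not tend to zero.

Now take $f\in\mathcal B$ with mean zero that is linear and nonconstant near $t$. Then $c_j=\pm\gamma2^{-j}$ for all large $j$, with a fixed $\gamma>0$. The quantity $\Delta_t$ in (11) is the value at $z=n$ of

$$B(z)=\sum_{j\ge0}\frac{c_j}{1+z/\lambda_j}.$$

Since $|B'(r)|\le C/r$ for $r>0$, we have $|B(r)|\le Cr^{-\rho}$ for all large real $r$.

Write $B=F/G$, where $G(z)=\prod_j(1+z/\lambda_j)$. Both $F$ and $G$ are entire, with modulus at most $CG(|z|)\le\exp(C\log^2|z|)$ for large $|z|$. Assume $F\not\equiv0$, since otherwise (15) below is trivial. By Jensen's formula, $F$ and $G$ have $\mathcal O(\log r)$ zeros in $|z|\le r$. By Hadamard's theorem, they are products of linear factors. Hence

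$$\max_{|z|=r}|B(z)|\le e^{\Sigma(r)}|B(r)|,\qquad\Sigma(r)=\sum_a\log\frac{r+|a|}{\big|r-|a|\big|},\tag{15}$$

where $a$ runs over the nonzero zeros of $F$ and $G$, with multiplicity. (If $F\equiv0$, use the zeros of $G$ only.)

Every term of $\Sigma$ has the same finite integral over $(0,\infty)$ with respect to $dr/r$. A term with $|a|>e^{2U}$ contributes only $\mathcal O(e^U/|a|)$ on $(1,e^U)$. It follows that

$$\int_1^{e^U}\Sigma(r)\,\frac{dr}r=\mathcal O(U).$$

Fix a small $\eta>0$, and let $\lambda$ be a large finite term of the sequence $(\lambda_j)$. By the last bound, there are radii

$$r\in[\lambda^{1-2\eta},\lambda^{1-\eta}],\qquad r'\in[\lambda^{1+\eta},\lambda^{1+2\eta}]$$

at which $\Sigma\le C/\eta$. By the residue theorem and (15),

$$\Big|\sum_{r<\lambda_j\le r'}c_j\Big|=\frac1{2\pi}\Big|\oint_{|z|=r}\frac{B(z)}z\,dz-\oint_{|z|=r'}\frac{B(z)}z\,dz\Big|\le C_\eta\,\lambda^{-(1-2\eta)\rho}.$$

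For large $\lambda$, the sum on the left is a nonempty finite sum of numbers $\pm\gamma2^{-j}$ with distinct $j$. It is therefore an odd multiple of its smallest term. By (14), its modulus is at least $c\,\lambda^{-(1+2\eta)(1-2\rho)}$. Since $1-2\rho<\rho$, the two bounds are incompatible when $\eta$ is small and $\lambda\to\infty$. ∎
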